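# Deviation Tolls Let Safe Subgame Solving Improve Almost Every Blueprint

Claude

*Autonomous unpublished manuscript*

## Abstract

Subgame solving refines a blueprint strategy in the part of an imperfect-information game that is actually reached. Safe gadget games concede no value in any information set that a rational opponent may enter, and they use a prior over the opponent's past play only to break ties. We ask how far a prior can be trusted without losing safety. We show that every safe technique that solves subgames independently amounts to dividing the opponent's cost of deviating among the subgames. We introduce the *toll gadget game*, which divides this cost evenly between the subgame a deviation enters and the subgame it avoids. It is exactly safe, and in poker it differs from the resolving gadget game only in its terminal values. Suppose the opponent's earlier decisions are strict by $g$, and an optimal continuation changes root values by at most $\Delta$. Then every equilibrium achieves at least a $\min\{1,g/(2\Delta)\}$ share of the optimal reduction in exploitability. No safe local technique guarantees a larger share, and the resolving, max-margin and reach gadgets guarantee none. In every game, tolls strictly improve almost every blueprint that is not already optimal given its trunk.

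## 1 Introduction

Large games are usually played by combining an offline plan with online search. Under perfect information, improving the play in one position never hurts elsewhere. Under imperfect information it can, because the opponent may respond by bringing different private states into that position.

Early subgame solvers ignored this response and trusted a fixed belief [Gilpin and Sandholm, 2006; Ganzfried and Sandholm, 2015]. The *resolving* and *max-margin* gadget games restored safety by protecting the blueprint's value in each root information set of the opponent [Burch et al., 2014; Moravčík et al., 2016]. *Reach* gadgets relax this protection where the opponent has already made a mistake, and they split the resulting "gift" among subgames [Brown and Sandholm, 2017]. These ideas underlie strong agents for poker and dark chess [Moravčík et al., 2017; Brown and Sandholm, 2018; Zhang and Sandholm, 2025].

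Kubíček et al. [2026] showed that the choice among a gadget's equilibria matters. Their *gadget game sequential equilibria* (GGSE) make this choice using a prior with infinitesimal weight. They also observed that every equilibrium can miss the *optimal continuation*. Existing ways around this need more information. The full gadget of Milec et al. [2024] uses a value function for the rest of the game. Terminal values estimated from an equilibrium give up safety relative to the blueprint [Brown and Sandholm, 2017, Section 6].

There is a reason to give the prior more than infinitesimal weight. An opponent who strictly prefers to enter a subgame will keep entering after a small change of strategy. The difficulty is that all subgames are changed independently, and each could spend the same preference.

We make the following contributions. 1. We characterize safe local techniques as divisions of the opponent's deviation cost. 2. We give a division that secures an explicit share of the optimal continuation's gain, independent of the number of subgames, and that strictly improves almost every suboptimal blueprint. 3. We prove that this share is optimal, and that inspecting a vanishing fraction of the other subgames can improve it by at most a factor of two. 4. We show that the gadget has linear size and extends to nested and knowledge-limited solving.

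Our closest antecedent is gift splitting, which charges a deviation only to the subgames it enters. The new step is to charge it also to the subgames it avoids. Bounding a joint minimum by dividing costs is familiar from Lagrangean decomposition [Guignard and Kim, 1987] and cost partitioning [Katz and Domshlak, 2010].

## 2 Background and Notation

We consider finite two-player zero-sum games with perfect recall. Player 1 maximizes and performs subgame solving. Strategies are in sequence form, and $U(x)$ is Player 1's utility when Player 2 best responds to $x$.

### 2.1 Subgame Solving

Fix disjoint subgames $S$, each rooted at a public state. The rest of the game is the *trunk*, where Player 1 follows the blueprint $\bar x$. In the subgames it plays $x=(x_S)_S\in X=\prod_S X_S$. Its *gain*, or reduction in exploitability, is $\Gamma(x)=U(x)-U(\bar x)$.

We write $I$ for Player 2's decision information sets in the trunk, and $J\in S$ for its information sets at the root of $S$. The notation $I\prec J$ means that $I$ precedes $J$. Let $\rho(\cdot)$ be the reach of an information set due to chance and the blueprint. Sets with zero reach are discarded.

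Let $v_J(x_S)$ be Player 1's expected utility conditional on $J$ when Player 2 best responds below $J$. The *margin*
$$m_J(x_S)=v_J(x_S)-v_J(\bar x_S)$$
is concave and vanishes at the blueprint. Equilibria of the resolving and max-margin gadgets, including all GGSE, have nonnegative margins.

Let $q(I,a)$ be Player 1's expected utility conditional on $I$ when Player 2 takes action $a$ and then best responds to the blueprint. The *gap* of $a$ is
$$A(I,a)=q(I,a)-\min_{a'}q(I,a').$$
The *gift* $G(J)$ is the sum of the gaps of Player 2's actions on the way to $J$. The reach gadgets of Brown and Sandholm [2017] allow margins as low as $-G(J)$.

For a pure trunk strategy $y$ of Player 2, the indicators $y(J)$ and $y(I,a)$ say whether $y$ takes all its own actions leading to $J$, or leading to $I$ and then $a$. The indicator $y(J\mid I)$ counts only the actions from $I$ onward. Our *prior* $\bar y$ is a pure strategy that takes a zero-gap action in every $I$. It is therefore a counterfactual best response to the blueprint.

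**Definition 1.** An *optimal continuation* is a maximizer of $\Gamma$ over $X$, and $\Gamma^*$ is its gain. The best gain from changing only the subgame $S$ is $\Gamma_S$.

This definition freezes Player 1's whole trunk strategy, since the trunk is played by the blueprint. Kubíček et al. [2026] freeze only the path to one subgame. The two notions agree when Player 1 has no trunk decisions, as in all our examples.

**Definition 2.** The *trunk data* are the trunk, the blueprint in it, and all values $v_J(\bar x_S)$. A *local technique* computes $x_S$ from the trunk data and the interior of $S$, meaning its rules and blueprint. It is *safe* if $\Gamma(x)\ge0$ for every game and blueprint.

A randomized output is identified with its expectation, which is the strategy the opponent faces.

## 3 Example

Chance privately deals Player 2 one of three equally likely hands. With hand 1, Player 2 publicly chooses L or R, and choosing R costs it 6. Hand 2 must play L, and hand 3 must play R. Player 1 then either stays, for reward 0, or moves.

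- After L, moving wins 12 against hand 1 and loses 9 against hand 2.
- After R, moving loses 12 against hand 1 and wins 3 against hand 3.

The blueprint always stays, so the prior plays L with hand 1. If Player 1 moves with probabilities $\ell$ and $r$, then
$$\Gamma=\min\{4\ell,\;2-4r\}-3\ell+r,\qquad \Gamma^*=\tfrac12 .$$

Nonnegative margins force $\ell=r=0$. Trusting the prior completely gives $\ell=r=1$ and $\Gamma=-4$. Even optimizing each subgame exactly, with the other frozen, is unsafe. It gives $\ell=r=\frac12$ and $\Gamma=-1$, because both subgames spend the same gap of 6.

Now give each subgame half of that gap. In L, hand 1 pays a toll of 3 to stay away. In R, it pays a toll of 3 to enter. The two objectives are
$$\min\{4\ell,1\}-3\ell\qquad\text{and}\qquad \min\{0,1-4r\}+r .$$
They yield $\ell=r=\frac14$, which is optimal.

If moving is unavailable after R, then $\Gamma^*$ is still $\frac12$ and tolls gain $\frac14$. Reach gadgets gain nothing, because there are no gifts in L.

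## 4 Toll Gadget Games

Define the *deviation cost* of $y$, and the effect of margins against $y$, by
$$c(y)=\sum_{I,a}y(I,a)\rho(I)A(I,a),\qquad \langle y,m\rangle_S=\sum_{J\in S}y(J)\rho(J)m_J .$$
The next identity is a form of the performance difference lemma [Kakade and Langford, 2002]. All proofs are in Appendix A.

**Lemma 1.** $\Gamma(x)=\min_y\big[c(y)+\sum_S\langle y,m(x_S)\rangle_S\big]$.

**Definition 3.** A *toll scheme* is a family of functions $c_S(y)\ge0$ with $\sum_Sc_S(y)\le c(y)$ for all $y$. In the *toll gadget game* of $S$, Player 2 privately chooses $y$, pays $c_S(y)$, and plays the subgame in the information sets that $y$ reaches. Payoffs there are measured relative to the blueprint's values. Thus $x_S$ guarantees
$$\Phi_S(x_S)=\min_y\big[c_S(y)+\langle y,m(x_S)\rangle_S\big].$$

**Theorem 1.**

(a) For every toll scheme, $\Phi_S(\bar x_S)=0$ and $\Gamma(x)\ge\sum_S\Phi_S(x_S)$. In particular, playing any equilibrium of each toll gadget game is safe.

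(b) A local technique is safe if and only if, for all trunk data, there is a toll scheme under which each of its possible outputs has $\Phi_S\ge0$.

Nonnegative margins satisfy this condition with zero tolls. Reach gadgets satisfy it with $c_S(y)=\sum_{J\in S}y(J)\rho(J)G(J)$. In both schemes, abandoning a subgame carries no charge of its own.

## 5 Choice of Tolls

Let
$$P^y_S(I)=\sum_{J\in S,\ I\prec J}y(J\mid I)\rho(J).$$
Then $P^y_S(I)/\rho(I)$ is the probability of entering $S$ when Player 2 follows $y$ from $I$ onward.

**Definition 4.** The *even tolls* are
$$c_S(y)=\tfrac12\sum_{I,a}y(I,a)\,A(I,a)\,\big[P_S^y(I)+P_S^{\bar y}(I)\big].\tag{1}$$
A *toll solution* is any $x$ in which each $x_S$ maximizes $\Phi_S$ under these tolls.

Half of each gap goes to the subgames where Player 2 ends up. The other half goes to those where the prior would have led. Entering different subgames are disjoint events, so $\sum_SP^y_S(I)\le\rho(I)$ for every $y$. Hence (1) is a toll scheme.

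If there is a single subgame and it is always reached, then $c_S=c$ and toll solutions are optimal continuations. This covers the rock-paper-scissors game in Observation 2 of Kubíček et al. [2026].

Two parameters describe the general case.

- The *slack* $s(J)$ equals $G(J)$ if $\bar y(J)=0$. If $\bar y(J)=1$, it is the smallest gap of a non-prior action at any $I\prec J$, or $\infty$ if there is no such action.
- The number $p_S$ is the smallest positive value of $P^y_S(I)/\rho(I)$ over all $I$ and $y$, or 1 if there is none.

If every non-prior action has gap at least $g$, then every slack is at least $g$.

**Theorem 2.** Let $x$ be a toll solution, and let $m^*$ be the margins of an optimal continuation.

(a) For every $\lambda\in[0,1]$,
$$\Gamma(x)\ge\lambda\Gamma^*-\sum_J\rho(J)\big(\lambda|m_J^*|-s(J)/2\big)^+ .$$
In particular, if $s(J)\ge g$ and $|m_J^*|\le\Delta$ for all $J$, where $\Delta>0$, then
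$$\Gamma(x)\ge\min\Big\{1,\frac{g}{2\Delta}\Big\}\,\Gamma^* .$$

(b) $\Phi_S(x_S)\ge\frac12p_S\Gamma_S$ for every $S$. Hence $\Gamma(x)\ge\frac12\sum_Sp_S\Gamma_S$.

The gadget does not need to know $g$ or $\Delta$. The share in (a) has no further dependence on the depth, the number of subgames or the number of private states. The general inequality in (a) also shows that near-ties matter only in proportion to their reach.

Part (b) needs no assumption on gaps. By Theorem 1(a), no toll scheme can make $\Phi_S$ exceed $\Gamma_S$. So whenever some scheme can certify a gain in $S$, even tolls certify one too. This leads to a statement about arbitrary games.

**Theorem 3.** Fix any game and any trunk strategy of Player 1.

(a) For Lebesgue-almost every blueprint $\bar x\in X$, either $\bar x$ is an optimal continuation or every toll solution has positive gain.

(b) Let $x^*$ be an optimal continuation. There is $t_0>0$ with the following property. For almost every $z\in X$ there is $\kappa>0$ such that, for all $t\in(0,t_0]$, every toll solution for the blueprint $(1-t)x^*+tz$ achieves at least a $\kappa$ share of that blueprint's $\Gamma^*$.

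Part (a) holds with probability one for the Dirichlet blueprints used by Kubíček et al. [2026]. They report that unsafe solving degrades as the blueprint improves. Part (b) shows that the share recovered by tolls does not vanish along almost any ray toward the optimum.

## 6 Optimality of the Even Split

No choice of equilibrium gives the earlier safe gadgets a guarantee of this kind.

**Observation 1.** There is a game in which all slacks are infinite, every blueprint but one has $\Gamma^*>0$, and the resolving, max-margin and reach gadgets always return the blueprint.

The losses in Theorem 2 are unavoidable, even for techniques that see the entire trunk.

**Theorem 4.** Let $\Delta>0$, $0\le g\le2\Delta$ and $\epsilon>0$. Call an instance *admissible* if $\Gamma^*>0$, all slacks are at least $g$, and some optimal continuation has all margins in $[-\Delta,\Delta]$.

(a) Every safe local technique gains at most $\big(\frac{g}{2\Delta}+\epsilon\big)\Gamma^*$ on some admissible instance.

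(b) For every integer $B\ge1$, every safe local technique gains at most $(\frac12+\epsilon)\sum_Sp_S\Gamma_S$ on some instance where this sum is positive and all $p_S=1/B$.

(c) Suppose a safe technique may also inspect the interiors of $Q$ other subgames. For every integer $K\ge1$, it gains at most $\big(\frac g\Delta+\frac QK+\epsilon\big)\Gamma^*$ on some admissible instance with $K+1$ subgames.

Thus $\min\{1,g/(2\Delta)\}$ is exactly the best share that a safe local technique can guarantee. The case $g=0$ shows that ties in the opponent's best response obstruct all such techniques.

## 7 Solving Toll Gadget Games

Definition 3 lets Player 2 choose a whole trunk strategy. For even tolls, this choice can be compressed.

**Proposition 1.** Let $S$ have $n$ root information sets of Player 2.

(a) The function $\Phi_S$ is the worst-case utility in a perfect-recall zero-sum game that adds at most $3n-2$ auxiliary decision information sets to $S$. Its construction uses only the gaps at ancestors of $S$.

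(b) Suppose no $I$ precedes two different $J\in S$. Then, up to an additive constant, this game is the resolving gadget with terminal values
$$v_J(\bar x_S)+\tfrac12s(J)\quad\text{if }\bar y(J)=1,\qquad v_J(\bar x_S)-\tfrac12s(J)\quad\text{if }\bar y(J)=0 .$$
Termination is unavailable when $s(J)=\infty$.

The condition in (b) holds in hold'em poker, where private cards are dealt first and all actions are public.

Linear programming and counterfactual regret minimization apply without modification. One best-response pass evaluates $\Phi_S$. An approximate solver therefore stays exactly safe if it keeps the blueprint whenever its output has $\Phi_S<0$. Replacing gaps by nonnegative lower bounds also preserves safety.

### 7.1 Nested Subgame Solving

To solve again deeper in $S$, treat the game from Proposition 1 as the full game and the current solution as its blueprint. By Theorem 1(a), the deeper solves cannot decrease $\Phi_S$. Induction from the deepest level shows that the bounds of Theorem 2 survive any number of nested solves.

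### 7.2 Knowledge-Limited Subgame Solving

Tolls do not require common knowledge. Take information sets of Player 1, none preceding another, and let each *block* $S$ consist of one of them and everything below it. Assume the blueprint is fully mixed within the blocks.

Now let $I$ range over all of Player 2's decisions. Replace the sets $J\in S$ by the terminal histories $z$ of the block, with
$$m_z(x_S)=u(z)\Big(\frac{x(z)}{\bar x(z)}-1\Big).$$
Here $u(z)$ is Player 1's utility and $x(z)$ is its own reach.

**Corollary 1.** Theorems 1(a), 2 and 3(a) hold for blocks. Each block's gadget is a bilinear saddle-point problem of size linear in the block.

Knowledge-limited solving is unsafe in general, although safe variants are known [Zhang and Sandholm, 2021; Liu et al., 2023]. Corollary 1 gives a safe variant that strictly improves almost every blueprint that is not optimal within the blocks.

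## 8 Conclusions and Future Research

A prior that best responds to the blueprint can be trusted to the extent that deviating from it is costly. Every safe local technique divides this cost among subgames, and dividing it evenly between arrival and departure gives the best possible worst-case share of the optimal continuation's gain.

Our results are theoretical and assume exact root values. Well-trained blueprints have small gaps wherever the opponent mixes, so the practical gain will depend on how much reach lies in strict decisions. Measuring this in benchmark games is a natural next step. Another is to combine tolls with GGSE, since all our guarantees hold for every equilibrium of the toll gadget.

## References

- N. Brown and T. Sandholm. Safe and nested subgame solving for imperfect-information games. *NeurIPS*, 2017. arXiv:1705.02955.
- N. Brown and T. Sandholm. Superhuman AI for heads-up no-limit poker: Libratus beats top professionals. *Science*, 2018.
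- N. Burch, M. Johanson, and M. Bowling. Solving imperfect information games using decomposition. *AAAI*, 2014.
- S. Ganzfried and T. Sandholm. Endgame solving in large imperfect-information games. *AAMAS*, 2015.
- A. Gilpin and T. Sandholm. A competitive Texas hold'em poker player via automated abstraction and real-time equilibrium computation. *AAAI*, 2006.
- M. Guignard and S. Kim. Lagrangean decomposition: A model yielding stronger Lagrangean bounds. *Mathematical Programming*, 1987.
- S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.
- M. Katz and C. Domshlak. Optimal admissible composition of abstraction heuristics. *Artificial Intelligence*, 2010.
- O. Kubíček, V. Lisý, and T. Sandholm. Equilibrium refinements improve subgame solving in imperfect-information games. arXiv:2601.17131, 2026.
- W. Liu, H. Fu, Q. Fu, and W. Yang. Opponent-limited online search for imperfect information games. *ICML*, 2023.
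- D. Milec, O. Kubíček, and V. Lisý. Continual depth-limited responses for computing counter-strategies in sequential games. *AAMAS*, 2024. arXiv:2112.12594.
- M. Moravčík, M. Schmid, K. Ha, M. Hladík, and S. Gaukrodger. Refining subgames in large imperfect information games. *AAAI*, 2016.
- M. Moravčík et al. DeepStack: Expert-level artificial intelligence in heads-up no-limit poker. *Science*, 2017.
- B. H. Zhang and T. Sandholm. Subgame solving without common knowledge. *NeurIPS*, 2021.
- B. H. Zhang and T. Sandholm. General search techniques without common knowledge for imperfect-information games, and application to superhuman Fog of War chess. arXiv:2506.01242, 2025.

## A Theorems and Observations

### Proof of Lemma 1

Fix $y$. By perfect recall, Player 2 optimizes below different root information sets independently. The resulting utility is therefore
$$T(y)+\sum_Jy(J)\rho(J)v_J(x),$$
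where the trunk contribution $T(y)$ does not depend on $x$.

Against $\bar x$, backward induction assigns the unnormalized value $W(I)=\rho(I)\min_aq(I,a)$ to $I$. Taking action $a$ and best responding afterward adds $\rho(I)A(I,a)$ to this value. By induction from the leaves, following $y$ from $I$ onward adds the sum of these terms over the pairs that $y$ plays from $I$ onward.

At the root, this gives
$$T(y)+\sum_Jy(J)\rho(J)v_J(\bar x)=U(\bar x)+c(y).$$
Substitute for $T(y)$ and minimize over $y$. ∎

### Proof of Theorem 1

**(a)** Since $c(\bar y)=0$, every $c_S(\bar y)$ is zero. Hence $\Phi_S(\bar x_S)=\min_yc_S(y)=0$. For every $y$,
$$c(y)+\sum_S\langle y,m\rangle_S\ \ge\ \sum_S\big[c_S(y)+\langle y,m\rangle_S\big]\ \ge\ \sum_S\Phi_S(x_S).$$
Apply Lemma 1.

**(b)** Sufficiency follows from (a). For necessity, fix the trunk data. Let $R_S$ be the set of margin vectors that the technique produces as the interior of $S$ ranges over all interiors with the prescribed root values. It contains 0, because one such interior ends the game immediately with those values.

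Interiors of different subgames can be chosen independently, and the output in $S$ does not depend on the other interiors. Safety and Lemma 1 therefore give
$$\sum_S-\langle y,m^S\rangle_S\le c(y)$$
for every $y$ and every selection of $m^S\in R_S$.

Set $c_S(y)=\sup_{m\in R_S}\big(-\langle y,m\rangle_S\big)$. These numbers are nonnegative and sum to at most $c(y)$. Every $m\in R_S$ satisfies $c_S(y)+\langle y,m\rangle_S\ge0$ for all $y$, as required. ∎

### Proof of Theorem 2

Expanding $P_S^y$ in (1) and grouping by $J$ gives
$$c_S(y)=\tfrac12\sum_{J\in S}\rho(J)\Big[y(J)G(J)+\sum_{I\prec J}\sum_a y(I,a)A(I,a)\,\bar y(J\mid I)\Big].\tag{2}$$

**(a)** Consider the bracket in (2) when $y(J)\ne\bar y(J)$.

- If $y(J)=1$, the bracket is at least $G(J)=s(J)$.
- If $\bar y(J)=1$, take the first $I\prec J$ where $y$ leaves the path to $J$, by an action $a$. Then $y(I,a)=\bar y(J\mid I)=1$, so the bracket is at least $A(I,a)\ge s(J)$.

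Thus
$$c_S(y)\ge\tfrac12\sum_{J\in S:\ y(J)\ne\bar y(J)}\rho(J)s(J).$$

Let $x^*$ be the optimal continuation and put $x^\lambda=(1-\lambda)\bar x+\lambda x^*$. By concavity, its margins are at least $\lambda m^*$. For every $y$,
$$
\begin{aligned}
c_S(y)+\langle y,m(x_S^\lambda)\rangle_S
&\ge\lambda\langle\bar y,m^*\rangle_S+\sum_{J\in S:\ y(J)\ne\bar y(J)}\rho(J)\big(s(J)/2-\lambda|m^*_J|\big)\\
&\ge\lambda\langle\bar y,m^*\rangle_S-\sum_{J\in S}\rho(J)\big(\lambda|m_J^*|-s(J)/2\big)^+ .
\end{aligned}
$$
The last expression is a lower bound on $\Phi_S(x_S^\lambda)$, and hence on $\Phi_S(x_S)$.

Taking $y=\bar y$ in Lemma 1 shows that $\sum_S\langle\bar y,m^*\rangle_S\ge\Gamma^*$. Summing over $S$ and applying Theorem 1(a) proves the first inequality. For the second, choose $\lambda=\min\{1,g/(2\Delta)\}$, which makes every positive part vanish.

**(b)** Fix $S$ and $y$. We construct a strategy $y'$ with
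$$y'(J)=y(J)\ \text{ for all }J\in S,\qquad c_S(y)\ge\tfrac12p_S\,c(y').\tag{3}$$
Call $I$ *relevant* if $P_S^y(I)+P_S^{\bar y}(I)>0$. Let $y'$ agree with $y$ at $I$ if $I$ and all its ancestors are relevant. Elsewhere let $y'$ follow the prior.

If all ancestors of $J\in S$ are relevant, then $y'(J)=y(J)$. Otherwise some $I\prec J$ has $y(J\mid I)=\bar y(J\mid I)=0$. Since $y'$ follows the prior from $I$ onward, $y(J)=y'(J)=0$. This proves the first part of (3).

Next, suppose $y'(I,a)A(I,a)>0$. Then $a$ is not the prior's action, so $I$ and its ancestors are relevant and $y(I,a)=1$. Relevance gives $P_S^y(I)+P_S^{\bar y}(I)\ge p_S\rho(I)$. Comparing (1) with $c(y')$ term by term proves the second part of (3).

Now let $x'_S$ attain $\Gamma_S$. Put $\lambda=p_S/2$ and $x_S''=(1-\lambda)\bar x_S+\lambda x'_S$. By concavity, (3) and Lemma 1, every $y$ satisfies
$$c_S(y)+\langle y,m(x''_S)\rangle_S\ \ge\ \lambda\big[c(y')+\langle y',m(x'_S)\rangle_S\big]\ \ge\ \lambda\Gamma_S .$$
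Therefore $\Phi_S(x_S)\ge\lambda\Gamma_S$. ∎

### Proof of Theorem 3

**(a)** The function $U$ is a minimum of finitely many affine functions on $X$. Almost every $\bar x$ therefore lies in the relative interior of $X$ and has a neighborhood on which $U$ is affine.

Suppose that such a point has $\Gamma_S=0$ for all $S$. The linear part of $U$ then vanishes along each factor $X_S$, and hence along their product. So $\bar x$ is a local maximum, and by concavity a global one.

Consequently, $\Gamma^*>0$ implies $\Gamma_S>0$ for some $S$. Theorem 2(b) then gives positive gain. Dirichlet behavioral strategies have a density on $X$, because the map from fully mixed behavioral strategies to the relative interior of $X$ is a diffeomorphism.

**(b)** Write $\bar x^t=(1-t)x^*+tz$. Let $\Gamma^*(t)$ and $\Gamma_S(t)$ be the corresponding gains. The numbers $p_S$ depend only on the trunk.

Choose $t_0\in(0,1]$ so small that, on $x^*+t_0(X-x^*)$, the minimum defining $U$ is attained by functions that are tight at $x^*$. Then $U(\bar x^t)$ is affine in $t\in[0,t_0]$ for every $z$. It follows that
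$$\Gamma^*(t)=(t/t_0)\,\Gamma^*(t_0).$$

Maximizing a jointly concave function over $x_S$ preserves concavity in the remaining variables. Thus $\Gamma_S(t)$ is concave on $[0,t_0]$. Since $\Gamma_S(0)=0$, we get
$$\Gamma_S(t)\ge(t/t_0)\,\Gamma_S(t_0).$$

For almost every $z$, the argument in (a) applies to $\bar x^{t_0}$. If $\Gamma^*(t_0)=0$, any $\kappa$ works. Otherwise Theorem 2(b) gives the claim with
$$\kappa=\frac{\sum_Sp_S\Gamma_S(t_0)}{2\,\Gamma^*(t_0)}>0 .\qquad∎$$

### Proof of Observation 1

Player 2 receives one of two equally likely hands and has no decisions. Player 1 may stay for 0, or move and receive 2 against the first hand and $-1$ against the second. Always moving is the unique optimum.

Changing the probability of moving by $\delta$ gives margins $(2\delta,-\delta)$. There are no gifts, so each of the listed gadgets forces $\delta=0$. ∎

### Proof of Theorem 4

Use the trunk of Section 3, with cost $g$ for choosing R with hand 1. After Player 2's action, chance publicly draws one of $B$ equally likely boards. This creates subgames $L_b$ and $R_b$, with all slacks at least $g$ and all $p_S=1/B$.

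In each subgame, Player 1 stays for 0 or moves, and the blueprint stays. Fix $0<\eta<\Delta$. The rewards for moving depend on the kind of subgame:

| Kind | $L_b$: against hands 1, 2 | $R_b$: against hands 1, 3 |
|---|---|---|
| active | $\Delta,\ -\Delta+\eta$ | $-\Delta,\ \eta$ |
| helper | $-\Delta,\ \Delta$ | $\Delta,\ 0$ |
| idle | $0,\ 0$ | $0,\ 0$ |

The trunk data do not depend on the kinds. Let $\ell_b$ and $r_b$ be the technique's probabilities of moving when the respective subgame is active. Let $\ell$ and $r$ be their averages over boards.

Make all subgames active, and let hand 1 choose R. Safety implies
$$0\le3\Gamma\le g-(\Delta-\eta)(\ell+r).$$
Hence there is a subgame $S_0$ in which, when it is active, the technique moves with probability at most
$$\mu=\frac{g}{2(\Delta-\eta)} .$$

**(a)** Take $B=1$. Make $S_0$ active and the other subgame a helper.

When hand 1 chooses L, the helper contributes zero in total. The active subgame contributes $\eta/3$ times its probability of moving. So every strategy gains at most $\eta/3$ times its probability of moving in $S_0$.

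Always moving in both subgames keeps L a best response and gains $\eta/3$. This strategy is therefore optimal, and its margins lie in $[-\Delta,\Delta]$. The technique gains at most $\mu\Gamma^*$. Choose $\eta$ small enough.

**(b)** Use the construction with $g=1$ and $\Delta=B$. Make $S_0$ active and all other subgames idle.

Any strategy changes hand 1's value, averaged over boards, by at most 1. So L remains a best response. Moving with probability $w$ in $S_0$ gains exactly $\eta w/(3B)$.

Thus $\Gamma_{S_0}=\eta/(3B)$, and all other $\Gamma_S$ vanish. The technique gains at most $\Gamma_{S_0}/(2(B-\eta))$. Choose $\eta$ small enough.

**(c)** Take $B=1$, remove hand 3, and replace R by $K$ public actions $R_1,\dots,R_K$, each costing $g$. Make L active and every $R_k$ a helper.

As in (a), the instance is admissible and $\Gamma^*=\eta/2$. The technique gains at most $\ell\,\Gamma^*$, where $\ell$ is its probability of moving in L.

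When run in L, the technique inspects some $R_k$ with probability at most $Q/K$. Make that subgame idle. The run is unchanged unless it inspects $R_k$, so the new probability of moving satisfies $\ell'\ge\ell-Q/K$.

In the new game, letting hand 1 choose $R_k$ shows that safety requires $g-(\Delta-\eta)\ell'\ge0$. Therefore
$$\ell\le \frac{g}{\Delta-\eta}+\frac QK .$$
Choose $\eta$ small enough. ∎

### Proof of Proposition 1

**(a)** Put
$$w_J=\rho(J)\big(m_J+G(J)/2\big),\qquad d(I,a)=\tfrac12A(I,a)P_S^{\bar y}(I).$$
By (2),
$$\Phi_S=\min_y\Big[\sum_{J\in S}y(J)w_J+\sum_{I,a}y(I,a)d(I,a)\Big].$$
Here $d(I,a)=0$ unless $I$ precedes a root information set of $S$.

By perfect recall, backward induction expresses this minimum as a tree-shaped formula. It uses minima, sums and constants, and each of the $n$ variables $w_J$ appears once.

Evaluate all constant subformulas. At most $n-1$ gates have two or more nonconstant inputs. Above each such gate and each variable is a chain of operations $w\mapsto w+\alpha$ and $w\mapsto\min\{w,\beta\}$. Each of these at most $2n-1$ chains composes to one map $w\mapsto\min\{w+\alpha,\beta\}$, possibly with $\beta=\infty$.

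Represent the pieces of the formula as follows.

- A chain is a choice by Player 2 between continuing and terminating.
- A minimum gate is a decision of Player 2.
- A sum of $k$ terms is a uniform chance move observed by Player 2, with all later payoffs multiplied by $k$.
- The variable $w_J$ is a draw of a history in $J$ in proportion to its reach, followed by the subgame. Its payoffs are shifted by $G(J)/2-v_J(\bar x_S)$ and multiplied by $\rho(J)$.

Player 1 observes none of the auxiliary moves. Each $J$ occurs once, so perfect recall is preserved. There are at most $(2n-1)+(n-1)$ auxiliary decision information sets.

**(b)** The minimization now separates over $J$. We read each term from (2).

If $\bar y(J)=1$, entering is free and the cheapest way to avoid $J$ costs $\rho(J)s(J)/2$. The term is $\rho(J)\min\{m_J,s(J)/2\}$.

If $\bar y(J)=0$, avoiding $J$ is free and entering costs $\rho(J)G(J)/2$. Indeed, the second part of the bracket in (2) vanishes for an entering strategy, because $\bar y(J\mid I)=1$ forces its action at $I$ to have zero gap. The term is $\rho(J)\min\{m_J+s(J)/2,0\}$.

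Up to constants, these are the terms of the stated resolving gadget. ∎

### Proof of Corollary 1

By perfect recall, Player 1's strategies in different blocks can be chosen independently. Each $m_z$ is affine in $x_S$ and vanishes at the blueprint.

Against a pure strategy $y$, changing $\bar x$ to $x$ changes the utility by exactly $\sum_zy(z)\rho(z)m_z$. The induction in Lemma 1 gives utility $U(\bar x)+c(y)$ for the blueprint. So Lemma 1 holds for blocks.

Terminal histories are disjoint events, so $\sum_SP_S^y(I)\le\rho(I)$ still holds. The proofs of Theorems 1(a), 2 and 3(a) use only these facts, the tree structure of Player 2's decisions, and the fact that $U$ is a minimum of finitely many affine functions.

Finally, the compression in Proposition 1(a) gives a formula of size linear in the number of terminal histories of the block. Its variables are affine in $x_S$. Writing Player 2's choices in sequence form gives the bilinear problem. ∎
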